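# THE RATE OF CONVERGENCE OF DYKSTRA'S ALGORITHM FOR POLYHEDRA: BOUNDS FROM THE NORMAL CONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K\neq\emptyset$ be the intersection of $r$ polyhedra in a Hilbert space, and let $\{x_n\}$ be Dykstra's sequence started at $x\notin K$. Assume that $K$ has interior and that $x-P_K(x)$ lies in the relative interior of the normal cone; the latter holds for all $x$ off finitely many hyperplanes. We prove that
$$\|x_n-P_K(x)\|\le\rho c^n,\qquad c^{-2r}=1+\frac{a^2b^2}{9r},$$
where $a$ and $b$ are the sines of two angles determined by the set $K$ and the point $x$ alone. For every even $r\ge4$ and every $0<b\le 1/3$, examples with arbitrarily small $a$ show that the term $a^2b^2/(9r)$ is optimal up to an absolute factor. For half-spaces we remove the assumption that $K$ has interior, at the price of a large constant depending only on $r$, and we give a bound from the faces of the normal cone which is valid for every $x$. It follows that for half-spaces, outside a set of starting points of small relative volume, $c$ is controlled by $r$ and the linear regularity constant, however small the angles between the bounding hyperplanes may be.

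*AMS subject classification:* Primary 41A65; Secondary 47N10, 90C20

*Key Words:* Dykstra's algorithm, Hildreth's algorithm, rate of convergence, polyhedra, normal cone, linear regularity, linear programming.

## 1 Introduction

Dykstra's algorithm [6], [3] finds the point of $K=K_1\cap\dots\cap K_r$ nearest to $x$ by projecting onto the convex sets $K_i$ in turn, keeping one residual vector for each set. For half-spaces it coincides with the method of Hildreth [9]. In that case Deutsch and Hundal [5; Theorem 3.8] proved that $\|x_n-P_K(x)\|\le\rho c^n$ for some $c<1$.

Their constant $c$, like that of Iusem and De Pierro [11], comes from the worst subfamily of the bounding hyperplanes through $P_K(x)$. One nearly dependent subfamily makes $c$ close to $1$, even if it has no bearing on the shape of $K$.

Linear convergence for general polyhedra, and estimates valid from the first cycle, follow from the work of Luo and Tseng [12], Wang and Lin [18], and Pang [13]. There the constants come from subfamilies again, or from error bounds for the dual problem. Wang and Pong [19] obtained rates for cone reducible sets under two relative interior conditions, of which our conditions $a>0$ and $b>0$ are close relatives. Recently Park [14] gave an exact variational expression for the worst one-cycle contraction factor of the dual objective.

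Here we bound $c$ by the geometry of the normal cone of $K$ at $P_K(x)$. If $K$ has interior and $x$ avoids finitely many hyperplanes, the bound is the same for every way of writing $K$ as an intersection of $r$ polyhedra. If $K$ has no interior, the dual error bound may be arbitrarily bad even when the normal cone is well shaped. For half-spaces we get around this by showing that the residuals stay within a factor, depending only on $r$, of the smallest Lagrange multiplier. The new constant is not smaller than that of [5] in every instance. But there are families, with $r$ fixed, on which it stays away from $1$ while the constant of [5] tends to $1$.

Section 2 contains the definitions, and Section 3 the bound on the residuals. The main result is Theorem 4.3. It is followed by a statement for most starting points (Corollary 4.4) and a version with explicit $\rho$ (Theorem 4.5), both for half-spaces. Section 5 proves sharpness, and Section 6 gives comparisons and an application to linear programming.

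Several ideas are borrowed. The number $b$ is Goffin's condition measure [8] for the tangent cone. The number $\kappa$ below is the constant in Jameson's property (G) (see [1]). The number $\psi$ is a conical form of the facial distance of Peña and Rodríguez [15], and Lemma 4.2 adapts their reasoning. The use of an interior ball in Lemma 4.1 and Theorem 4.5 goes back to Robinson [16]. Theorem 3.2 is in the spirit of the coefficient-free bounds for gradient trajectories of D'Acunto and Kurdyka [4]. Section 5 uses the slow rotating modes found by Sun and Ye [17]. Xiong and Freund [20] have similarly replaced Hoffman constants by geometric quantities for a different algorithm.

## 2 Definitions and Preliminary Lemmas

Let $X$ be a real Hilbert space. A *polyhedron* is a finite intersection of closed half-spaces. Let $K_1,\dots,K_r$ be polyhedra with intersection $K\ne\emptyset$, and fix $x\notin K$. Write $[n]$ for the element of $\{1,\dots,r\}$ congruent to $n$ modulo $r$. Dykstra's sequence is given by $x_0=x$, $e_n=0$ for $n\le0$, and
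$$x_n=P_{K_{[n]}}(x_{n-1}+e_{n-r}),\qquad e_n=x_{n-1}+e_{n-r}-x_n\qquad(n\ge1).$$
By the Boyle–Dykstra theorem [3], $x_n\to x_\infty:=P_K(x)$ in norm. Put
$$v=x-x_\infty,\qquad D=\|v\|,\qquad y_n=x_n-x_\infty,\qquad \ell_n=\sum_{n-r<j\le n}\|x_j-x_{j-1}\|\quad(n\ge r).$$
Induction gives
$$v-y_n=\sum_{n-r<j\le n}e_j. \tag{2.0.1}$$

For $Y\subset X$, let $Y^\circ=\{p\mid\langle p,y\rangle\le0\text{ for all }y\in Y\}$. The *normal cone* $N_i=(K_i-x_\infty)^\circ$ is generated by the normals of those inequalities of $K_i$ which are active at $x_\infty$. Hence
$$v\in N:=(K-x_\infty)^\circ=N_1+\dots+N_r .$$
The cone $N^\circ$ is the *tangent cone* of $K$ at $x_\infty$.

By the *half-space case* we mean that $K_i=\{y\mid\langle y,f_i\rangle\le c_i\}$ with $\|f_i\|=1$ for all $i$. We then put
$$s_i=c_i-\langle x_\infty,f_i\rangle,\qquad A=\{i\mid s_i=0\}.$$
The *linear regularity constant* $\kappa_0$ is the least number such that
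$$d(y,K)\le\kappa_0\max_i d(y,K_i)\qquad(y\in X).$$
It is finite by Hoffman's theorem [10], applied in the span of the $f_i$.

**Definition 2.1.**

(1) $a$ is the largest number in $[0,1]$ such that $v+w\in N$ whenever $w\in\operatorname{span}N$ and $\|w\|\le aD$.

(2) $b$ is the supremum of the radii of the balls in $N^\circ$ whose centers have norm at most $1$.

(3) $\kappa$ is the least number in $[1,\infty]$ such that every $p\in N$ can be written as $p_1+\dots+p_r$ with $p_i\in N_i$ and $\sum\|p_i\|\le\kappa\|p\|$.

(4) In the half-space case, $\psi$ is the minimum, over the nonempty faces $E\ne N$ of $N$, of the distance between $E$ and $\operatorname{co}\{f_i\mid i\in A,\ f_i\notin E\}$. If there is no such face, $\psi=1$.

Thus $a$ is the sine of the angle between $v$ and the relative boundary of $N$ (with $a=1$ if that boundary is empty). Likewise, $b$ is the sine of the half-angle of the widest circular cone inside the tangent cone. Both depend only on $K$ and $x$.

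**Lemma 2.2.** (1) *For any finitely many $p_j\in N$, we have $b\sum\|p_j\|\le\|\sum p_j\|$. In particular, $\kappa\le1/b$. If $K$ contains the ball of radius $\delta>0$ about $z$, then $b\ge\delta/\|z-x_\infty\|$.*

(2) *In the half-space case, $\kappa\le\kappa_0$ and $0<\psi\le1$.*

*Proof.* (1) If $N^\circ$ contains the ball of radius $t$ about $u$, where $\|u\|\le1$, then $t\|p_j\|\le-\langle u,p_j\rangle$. Now sum over $j$. The last statement holds because $N^\circ$ is a cone containing $K-x_\infty$.

(2) For $p\in N$, linear programming duality gives
$$\min\Big\{\sum_{i\in A}\mu_i\ \Big|\ \mu_i\ge0,\ \sum_{i\in A}\mu_if_i=p\Big\}=\max\{\langle u,p\rangle\mid\langle u,f_i\rangle\le1\ (i\in A)\}.$$
For such a $u$ and small $t>0$, the point $x_\infty+tu$ is within $t$ of every $K_i$. It is therefore within $\kappa_0t$ of some $y\in K$. Since $\langle y-x_\infty,p\rangle\le0$, we get $\langle u,p\rangle\le\kappa_0\|p\|$.

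A face $E$ is closed, and it contains no convex combination of points of $N\setminus E$. Hence $\psi>0$. Since $0\in E$, also $\psi\le1$. ■

**Lemma 2.3.** *Suppose $K$ is described by $q$ inequalities. There is a family of at most $3^q$ hyperplanes, independent of $x$, such that whenever $a<t\le1$, the point $x$ is within $tD$ of one of them. In particular, $a>0$ if $x$ lies on none of them.*

*Proof.* Within $\operatorname{span}N$, the cone $N$ is defined by inequalities $\langle\cdot,u_E\rangle\ge0$, one for each facet $E$, where $u_E\in\operatorname{span}N$ is a unit vector. If $a<t$, then $0\le\langle x-x_\infty,u_E\rangle<tD$ for some $E$.

Since $u_E$ is a combination of active normals, both $u_E$ and $\langle x_\infty,u_E\rangle$ are determined by the set of active inequalities and the subset which generates $E$. There are at most $3^q$ such pairs of sets. ■

The next lemma and its corollary follow the pattern of [11], [5; Lemma 3.1] and [13; Section 5].

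**Lemma 2.4.** *Suppose $\kappa<\infty$. For all sufficiently large $n$:*

(1) *$e_j\in N_{[j]}$ and $|\langle y_n,e_j\rangle|\le\ell_n\|e_j\|$ for $n-r<j\le n$;*

(2) *$\langle y_n,p\rangle\le\kappa\ell_n\|p\|$ for all $p\in N$;*

(3) *$\ell_n^2\le r\,(\|y_{n-r}\|^2-\|y_n\|^2)$.*

*Proof.* The vector $e_j$ is a nonnegative combination of the normals of $K_{[j]}$ which are active at $x_j$. For large $j$ these are also active at $x_\infty$, so $e_j\in N_{[j]}$ and $\langle y_j,e_j\rangle=0$. Moreover $\langle y_j,p\rangle\le0$ for $p\in N_{[j]}$, because $x_j\in K_{[j]}$.

For $n-r<j\le n$ we have $\|y_n-y_j\|\le\ell_n$. This gives (1). It also gives $\langle y_n,p_i\rangle\le\ell_n\|p_i\|$ for every $i$ and $p_i\in N_i$, and (2) follows from the definition of $\kappa$.

Finally, $y_{j-1}=y_j+(e_j-e_{j-r})$, and $\langle y_j,e_j-e_{j-r}\rangle\ge0$ for large $j$. Thus
$$\|y_{j-1}\|^2\ge\|y_j\|^2+\|x_j-x_{j-1}\|^2 .$$
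Summation and Schwarz's inequality give (3). ■

**Corollary 2.5.** *If $\kappa<\infty$, $\theta>0$, and $\theta\|y_n\|\le3\ell_n$ for all large $n$, then there is a constant $\rho$ such that*
$$\|x_n-x_\infty\|\le\rho c^n\quad(n\ge0),\qquad\text{where}\quad c^{-2r}=1+\frac{\theta^2}{9r}. \tag{2.5.1}$$

*Proof.* By Lemma 2.4(3), $\|y_n\|\le c^r\|y_{n-r}\|$ for large $n$. Hence $\|y_n\|/c^n$ is bounded. ■

## 3 A Bound on the Residuals

This section concerns the half-space case. Here $e_n=k_nf_{[n]}$ with $k_n\ge0$, and $k_n>0$ implies $\langle x_n,f_{[n]}\rangle=c_{[n]}$. For $\lambda\in\mathbb R^r$ put
$$|\lambda|=\sum|\lambda_i|,\qquad F\lambda=\sum\lambda_if_i,\qquad\Delta(\lambda)=\tfrac12\|v-F\lambda\|^2+\sum s_i\lambda_i .$$
Up to a constant, $\Delta$ is the usual dual objective [9], [7]. A *multiplier* is a vector $\lambda^*\ge0$ with $\Delta(\lambda^*)=0$; that is, $\lambda^*$ is supported in $A$ and $F\lambda^*=v$. There is a multiplier with $|\lambda^*|\le\kappa D$.

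Define $\lambda^n\in\mathbb R^r$ by $\lambda^n_{[j]}=k_j$ for $n-r<j\le n$, and let $\Delta_n=\Delta(\lambda^n)$. Then
$$y_n=v-F\lambda^n,\qquad|\lambda^n-\lambda^{n-1}|=\|x_n-x_{n-1}\|,\qquad\|y_n\|^2\le2\Delta_n,\qquad2\Delta_0=D^2 .$$

**Lemma 3.1.** *The sequence $\{\Delta_n\}$ is nonincreasing, and for $n\ge r$:*

(1) *$\ell_n^2\le2r(\Delta_{n-r}-\Delta_n)$;*

(2) *$\partial_i\Delta(\lambda^n)\ge-\ell_n$ for all $i$, and $|\partial_i\Delta(\lambda^n)|\le\ell_n$ if $\lambda_i^n>0$;*

(3) *$\Delta_n\le\ell_n|\lambda^n-\lambda^*|$ for every multiplier $\lambda^*$.*

*Proof.* We have $\partial_i\Delta(\lambda^j)=c_i-\langle x_j,f_i\rangle$. For $i=[j]$ this is nonnegative, and it vanishes if $k_j>0$. Therefore
$$\Delta_{j-1}-\Delta_j=\partial_{[j]}\Delta(\lambda^j)\,(k_{j-r}-k_j)+\tfrac12(k_{j-r}-k_j)^2\ge\tfrac12\|x_j-x_{j-1}\|^2 .$$
This gives monotonicity and (1). Statement (2) follows from $\|x_n-x_j\|\le\ell_n$ for $n-r<j\le n$. By convexity, $\Delta_n\le\sum_i\partial_i\Delta(\lambda^n)(\lambda_i^n-\lambda_i^*)$, so (2) implies (3). ■

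**Theorem 3.2.** *Let $C_r=\exp(82\,r^{7/2}2^r)$. For every multiplier $\lambda^*$,*
$$\sup_n|\lambda^n|\le\sum_{n\ge1}\|x_n-x_{n-1}\|\le C_r|\lambda^*| .$$
*In particular, $|\lambda^n|\le C_r\kappa D$ for all $n$.*

*Proof.* The first inequality is clear. For the second, a dilation allows us to assume $|\lambda^*|=1$. Then $D\le1$, and so $\ell_r\le\sqrt r$.

For $j\ge0$ put $t_j=2^{-j}\sqrt r$. Let $n_j$ be the least positive multiple $n$ of $r$ with $\ell_n\le t_j$; it exists by Lemma 3.1(1). Put
$$R_j=1+\sum_{n=1}^{n_j}\|x_n-x_{n-1}\|,\qquad d_j=\Delta_{n_j}.$$
Either $n_j\to\infty$, or some cycle has length zero and the algorithm is stationary from then on. So it suffices to show that $R_j\le C_r$ for all $j$.

**Step 1: Growth at one scale.** If $n$ is a multiple of $r$ with $n_j<n<n_{j+1}$, then $\ell_n>t_j/2$, and hence $\ell_n\le2\ell_n^2/t_j$. By Lemma 3.1(1),
$$R_{j+1}-R_j\le\frac{4r(d_j-d_{j+1})}{t_j}+\frac{t_j}2. \tag{3.2.1}$$
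Lemma 3.1(3) gives $d_j\le t_jR_j$. Therefore
$$R_{j+1}\le6rR_j. \tag{3.2.2}$$

**Step 2: The values $d_j$ lie near a finite set.** For each nonempty $S\subset\{1,\dots,r\}$, fix an orthonormal eigenbasis of the Gram matrix of $\{f_i\}_{i\in S}$. If $\lambda$ is supported in $S$ and has coordinates $\xi_p$ in this basis, then
$$\Delta(\lambda)=\Delta_0+\sum_{p=1}^{\#S}\big(\tfrac12\mu_p\xi_p^2-\beta_p\xi_p\big),$$
where $\mu_p\ge0$ and $\beta_p$ do not depend on $\lambda$. As $S$ varies we obtain a list of $M=r2^{r-1}$ pairs $(\mu,\beta)$.

Let $V$ consist of $\Delta_0$ and the numbers
$$\Delta_0-\sum_{p:\ \mu_p>z}\frac{\beta_p^2}{2\mu_p},$$
taken over all $S$ and all $z>0$. Then $V$ has at most $M+1$ elements.

Put $u_j=\sqrt r\,t_j$ and $\phi(z)=\min\{z,1/z\}$, with $\phi(0)=0$. Let $S$ be the support of $\lambda^{n_j}$. (If it is empty, then $d_j\in V$.) By Lemma 3.1(2), each coordinate satisfies $|\mu\xi-\beta|\le u_j$. Also $|\xi|\le R_j$.

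If $\mu R_j>u_j$, then
$$\Big|\tfrac12\mu\xi^2-\beta\xi+\frac{\beta^2}{2\mu}\Big|=\frac{(\mu\xi-\beta)^2}{2\mu}\le\tfrac12u_jR_j\,\phi\Big(\frac{\mu R_j}{u_j}\Big).$$
If $\mu R_j\le u_j$, then $|\beta|\le2u_j$, and
$$\big|\tfrac12\mu\xi^2-\beta\xi\big|\le u_jR_j\Big[\tfrac12\phi\Big(\frac{\mu R_j}{u_j}\Big)+2\phi\Big(\frac{|\beta|}{2u_j}\Big)\Big].$$
Let $\epsilon_j$ be the sum of the last bracket over all $M$ pairs. We have shown that
$$d(d_j,V)\le u_jR_j\epsilon_j. \tag{3.2.3}$$
Each argument of $\phi$ at least doubles when $j$ increases by one. Along such a sequence the values of $\phi$ sum to at most $4$. Hence $\sum_j\epsilon_j\le10M$.

**Step 3: Summation.** Let $w_j$ be the smallest point of $V$ nearest to $d_j$. Since $\{d_j\}$ is nonincreasing, so is $\{w_j\}$. Thus $w_j\ne w_{j+1}$ for at most $M$ indices, and for these we use (3.2.2).

For every other $j$, (3.2.2) and (3.2.3) give
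$$d_j-d_{j+1}\le u_jR_j(\epsilon_j+3r\epsilon_{j+1}).$$
Then (3.2.1) yields
$$\log(R_{j+1}/R_j)\le4r^{3/2}(\epsilon_j+3r\epsilon_{j+1})+t_j/2 .$$
Since $\log R_0\le\sqrt r$, we conclude that for all $j$,
$$\log R_j\le2\sqrt r+M\log(6r)+160\,r^{5/2}M\le164\,r^{5/2}M=\log C_r.\qquad■$$

## 4 Intersection of r Half-Spaces or Polyhedra

By Corollary 2.5, it remains to bound $\|y_n\|$ by a multiple of $\ell_n$. The argument of [5] obtains its contraction from the hyperplanes actually met during a cycle. We also use the fact that $x_n$ nearly satisfies all the other constraints, which is Lemma 2.4(2).

**Lemma 4.1.** *Let $L=1/b$ if $b>0$; or, in the half-space case, let $L=C_r\kappa$. With either choice, $a\|y_n\|\le3L\ell_n$ for all large $n$.*

*Proof.* Write $y=y_n$ and $\ell=\ell_n$. We may assume that $\|y\|>L\ell$. With either choice of $L$, we have $\kappa\le L<\infty$ and
$$\sum_{n-r<j\le n}\|e_j\|\le L(D+\|y\|).$$
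This follows from (2.0.1) and Lemma 2.2(1) for the first choice, and from Theorem 3.2 for the second. By (2.0.1) and Lemma 2.4(1),
$$\langle y,v\rangle=\|y\|^2+\sum_j\langle y,e_j\rangle\ge\|y\|^2-L\ell(D+\|y\|)\ge-LD\ell .$$

Also $y\in\operatorname{span}N$. Hence $p:=v+aDy/\|y\|$ lies in $N$, and $\|p\|\le2D$. By Lemma 2.4(2),
$$aD\|y\|=\langle y,p\rangle-\langle y,v\rangle\le2LD\ell+LD\ell.\qquad■$$

The next lemma does not require $a>0$.

**Lemma 4.2.** *In the half-space case, $\psi\|y_n\|\le3\kappa\ell_n$ for all large $n$.*

*Proof.* Let $S$ be the support of $\lambda^n$. By Lemma 2.4(1), $S\subset A$ and $|\langle y_n,f_i\rangle|\le\ell_n$ for $i\in S$. By (2.0.1), $y_n$ has a representation
$$y_n=p-\sum_{i\in S}\mu_if_i,\qquad p\in N,\quad\mu_i\ge0 .$$
Since $N$ is closed, we may choose one for which $\mu:=\sum\mu_i$ is least.

Let $E$ be the face of $N$ which contains $p$ in its relative interior. If $\mu_i>0$, then $f_i\notin E$. Otherwise we could replace $p$ by $p-tf_i$ and $\mu_i$ by $\mu_i-t$ for small $t>0$. So if $\mu>0$, then $E\ne N$ and
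$$\|y_n\|=\mu\,\Big\|\frac p\mu-\sum_{i\in S}\frac{\mu_i}\mu f_i\Big\|\ge\mu\psi .$$
In every case, then, $\mu\le\|y_n\|/\psi$ and $\|p\|\le\|y_n\|+\mu\le2\|y_n\|/\psi$. By Lemma 2.4(2),
$$\|y_n\|^2=\langle y_n,p\rangle-\sum_{i\in S}\mu_i\langle y_n,f_i\rangle\le\ell_n(\kappa\|p\|+\mu)\le\frac{3\kappa\ell_n\|y_n\|}\psi.\qquad■$$

We can now state the main result.

**Theorem 4.3.** *There is a constant $\rho$ such that*
$$\|x_n-P_K(x)\|\le\rho c^n\quad(n\ge0),\qquad c=\Big(1+\frac{\theta^2}{9r}\Big)^{-1/(2r)}<1,$$
*in each of the following situations.*

(1) *The $K_i$ are polyhedra, $ab>0$, and $\theta=ab$.*

(2) *The $K_i$ are half-spaces, $x\notin K$ is arbitrary, and*
$$\theta=\max\Big\{ab,\ \frac a{C_r\kappa},\ \frac\psi\kappa\Big\}.$$

*Proof.* In (2), $\theta>0$ by Lemma 2.2(2). In both situations, Lemmas 4.1 and 4.2 give $\theta\|y_n\|\le3\ell_n$ for large $n$. Apply Corollary 2.5. ■

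Part (2) has the same hypotheses as [5; Theorem 3.8]. In part (1), the number of facets of the $K_i$ plays no role.

**Corollary 4.4.** *In the half-space case, suppose that $f_1,\dots,f_r$ span $X$. Let $B$ be a ball with center in $K$, and let $0<\eta<1$. For all $x\in B$ outside a set of volume at most $\eta\operatorname{vol}B$, there is a constant $\rho$ such that $\|x_n-P_K(x)\|\le\rho c^n$ for all $n$, where*
$$c^{-2r}=1+\Big(\frac\eta{6r3^rC_r\kappa_0}\Big)^2 .$$

*Proof.* Let $R$ be the radius of $B$, and put $t=\eta/(2\cdot3^r\sqrt r)$. If $x\in K$ there is nothing to prove. For $x\in B\setminus K$ we have $D\le R$. By Lemma 2.3, $a\ge t$ outside at most $3^r$ slabs of width $2tR$.

Let $d=\dim X\le r$, and let $V_d$ be the volume of the $d$-dimensional unit ball. Each slab contains a fraction at most $2tV_{d-1}/V_d\le2t\sqrt r$ of $B$. Off the slabs, Theorem 4.3(2) applies with $\theta\ge t/(C_r\kappa_0)$. ■

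The spanning assumption is harmless, since the algorithm does not change the component of $x$ orthogonal to the $f_i$.

If the slack in the inactive constraints is allowed to enter the rate, then $\rho$ can be made explicit as well.

**Theorem 4.5.** *In the half-space case, suppose $a>0$. Put $m=aD$ and $s=\min\{s_i\mid i\notin A\}$, where $\min\emptyset=\infty$. Let $\Lambda=C_r\kappa D$; or, if $K$ contains the ball of radius $\delta>0$ about $z$, let $\Lambda=\|x-z\|^2/(2\delta)$. Then for all $n\ge0$,*
$$\|x_n-x_\infty\|\le\Big(1+\frac{m\min\{m,s\}}{128\,r\Lambda^2}\Big)^{-\lfloor n/r\rfloor/2}\|x-x_\infty\| .$$

*Proof.* We first check that $|\lambda^n|\le\Lambda$ and $\kappa D\le\Lambda$. For the first choice of $\Lambda$, this is Theorem 3.2. For the second, $c_i\ge\langle z,f_i\rangle+\delta$, so
$$0\ge\Delta_n-\Delta_0\ge\tfrac12\|F\lambda^n\|^2-\langle x-z,F\lambda^n\rangle+\delta|\lambda^n|\ge\delta|\lambda^n|-\tfrac12\|x-z\|^2 .$$
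Also $\kappa D\le D\|z-x_\infty\|/\delta\le\Lambda$, because $D^2+\|z-x_\infty\|^2\le\|x-z\|^2$.

Fix $n\ge r$. Write $\lambda^n=\lambda'+\lambda''$, with $\lambda'$ supported in $A$ and $\lambda''$ supported off $A$. Then $|\lambda''|\le\Delta_n/s$. The vector $w=v-F\lambda'$ lies in $\operatorname{span}N$, and $\|w\|\le\sqrt{2\Delta_n}+|\lambda''|$.

If $w=0$, put $\lambda^*=\lambda'$. Otherwise $v+mw/\|w\|=F\mu$ for some $\mu\ge0$ supported in $A$ with $|\mu|\le2\Lambda$, and we put
$$\lambda^*=(1-t)\lambda'+t\mu,\qquad t=\frac{\|w\|}{m+\|w\|}.$$
In either case $\lambda^*$ is a multiplier. Since $m\le\Lambda$,
$$\begin{aligned}|\lambda^n-\lambda^*|&\le\min\Big\{3\Lambda,\ |\lambda''|+\frac{3\Lambda\|w\|}m\Big\}\le\Lambda\Big(\frac{3\sqrt{2\Delta_n}}m+\min\Big\{3,\frac{4|\lambda''|}m\Big\}\Big)\\&\le\Lambda\Big(\frac{3\sqrt{2\Delta_n}}m+\sqrt{\frac{12\Delta_n}{ms}}\Big)\le8\Lambda\sqrt{\frac{\Delta_n}{m\min\{m,s\}}}.\end{aligned}$$
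Parts (3) and (1) of Lemma 3.1 now give
$$m\min\{m,s\}\,\Delta_n\le128\,r\Lambda^2(\Delta_{n-r}-\Delta_n).$$
Iterate this inequality, and use $\|y_n\|^2\le2\Delta_n$ and $2\Delta_0=D^2$. ■

**Remark.** The slack cannot be omitted, because of stalling (see [2]). Take $X=\mathbb R$, $K_1=(-\infty,s]$, $K_2=(-\infty,0]$ and $x=1$, with $s>0$ small. Then $a=b=\kappa=1$, yet $x_{2j-1}=s$ for $1\le j\le1/s$.

## 5 Sharpness of the Rate

In [5] the best constant is found for two half-spaces. The next theorem shows that the order $a^2b^2/r$ in Theorem 4.3 cannot be improved for any even $r\ge4$. It also shows that the powers of $a$ and $\kappa$ in the second term of $\theta$ are correct. We make no such claim for the size of $C_r$.

**Theorem 5.1.** *Let $r\ge4$ be even, $0<b_0\le1/3$, and $a_0>0$. There are $r$ half-spaces in $\mathbb R^r$ and a point $x$, with $b=1/\kappa=b_0$ and $0<a<a_0$, having the following property. If $\|x_n-x_\infty\|\le\rho c^n$ for all $n$, then $c>0$ and*
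$$c^{-2r}\le1+1300\,\frac{a^2b^2}r .$$

We first describe the half-spaces. Let $\omega=e^{2\pi\mathrm i/r}$ and $l=r/2+1$. For $0\le\epsilon\le1/4$ and indices $k$ modulo $r$, put
$$\alpha_0=rb_0^2,\qquad\alpha_l=\alpha_{-l}=\epsilon,\qquad\alpha_k=\tfrac18\quad(k\ne0,\pm l,r/2).$$
Choose $\alpha_{r/2}$ so that $\sum\alpha_k=r$. Then $\alpha_{r/2}\ge3r/4$. Define
$$\gamma_m=\frac1r\sum_k\alpha_k\omega^{-km},\qquad p_\epsilon(\zeta)=\sum_{m=0}^{r-1}\gamma_m\zeta^m .$$
The matrix $G_\epsilon=(\gamma_{i-j})$ is real and symmetric, has unit diagonal, and has eigenvalues $p_\epsilon(\omega^k)=\alpha_k$. For $\epsilon>0$ it is the Gram matrix of a basis $f_1,\dots,f_r$ of $\mathbb R^r$.

Take these $f_j$, with all $c_j=0$, and let
$$x=F\lambda^*,\qquad\lambda_j^*=1+\xi\cos(2\pi lj/r),$$
where $\xi\in(0,1/2)$ will be chosen later. Then $x_\infty=0$, and $\lambda^*$ is the multiplier.

**Lemma 5.2.** *The polynomial $p_0$ has a simple root at $\omega^l$. As $\epsilon\to0$, the nearby root $\zeta_\epsilon$ of $p_\epsilon$ satisfies*
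$$|\zeta_\epsilon|^{2r}\le1+\frac{16\pi^2\epsilon}{r^2}+O(\epsilon^2).$$

*Proof.* If $z^r=1$ and $z\ne1$, then $\sum_{m=0}^{r-1}mz^m=r/(z-1)$. Hence, at $\epsilon=0$,
$$\omega^lp_0'(\omega^l)=\sum_{k\ne l}\frac{\alpha_k}{\omega^{l-k}-1}=-\frac r2(1+\mathrm i\chi),\qquad\chi=\frac1r\sum_{k\ne l}\alpha_k\cot\frac{\pi(l-k)}r .$$
Each cotangent has modulus at most $\cot(\pi/r)$, and the one with $k=r/2$ equals $\cot(\pi/r)$. Therefore $\chi\ge\frac12\cot(\pi/r)$, and so $1+\chi^2\ge r^2/(4\pi^2)$.

Since $p_\epsilon(\omega^l)=\epsilon$, the implicit function theorem gives
$$\zeta_\epsilon=\omega^l\Big(1+\frac{2\epsilon}{r(1+\mathrm i\chi)}\Big)+O(\epsilon^2),\qquad|\zeta_\epsilon|^{2r}=1+\frac{4\epsilon}{1+\chi^2}+O(\epsilon^2).\qquad■$$

We must still show that the algorithm, started from zero residuals, excites this slow mode.

**Lemma 5.3.** *There is a $\xi\in(0,1/2)$ such that, for every sufficiently small $\epsilon>0$,*
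$$\liminf_{n\to\infty}|\zeta_\epsilon|^n\|x_n\|>0 .$$

*Proof.* We have $k_n=0$ for $n\le0$, and for $n\ge1$,
$$k_n=\max\Big\{0,\ \alpha_0+\epsilon\xi\cos\frac{2\pi ln}r-\sum_{m=1}^{r-1}\gamma_mk_{n-m}\Big\}. \tag{5.3.1}$$
Put $w_n=k_n-\lambda^*_{[n]}$. Then $x_n=-\sum_{m=0}^{r-1}w_{n-m}f_{[n-m]}$, so $w_n\to0$. Hence there is a last index $\nu=\nu(\epsilon)\ge0$ with $k_\nu=0$. For $n>\nu$, (5.3.1) becomes
$$\sum_{m=0}^{r-1}\gamma_mw_{n-m}=0 .$$

Write $p_\epsilon(\zeta)=(\zeta-\zeta_\epsilon)q_\epsilon(\zeta)$ with $q_\epsilon(\zeta)=\sum_{m=0}^{r-2}q_{\epsilon,m}\zeta^m$, and put $z_n=\sum_mq_{\epsilon,m}w_{n-m}$. Then $z_{n-1}=\zeta_\epsilon z_n$ for $n>\nu$. For fixed $\epsilon$, $|z_n|$ is at most a constant times $\|x_n\|$. So it suffices to arrange that $z_\nu\ne0$.

Note that $q_0(\omega^l)\ne0$ and $q_0(\omega^{-l})=0$. For fixed $n$, (5.3.1) shows that as $\epsilon\to0$, $k_n$ tends to a limit $k_n^0$ which is independent of $\xi$. Thus
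$$z_n\longrightarrow\sum_mq_{0,m}(k^0_{n-m}-1)-\frac\xi2\,\omega^{-ln}q_0(\omega^l).$$
This limit vanishes for at most one $\xi$. Choose $\xi$ so that it is nonzero for every $n\ge0$.

Suppose that $z_\nu=0$ along some sequence $\epsilon\to0$. By the choice of $\xi$, $\nu\to\infty$ along this sequence. By Theorem 3.2, $|\lambda^n-\lambda^*|\le Q:=(C_r+1)r$ for all $n$ and $\epsilon$. Lemma 3.1 then gives
$$j\Delta_{jr}^2\le\sum_{i=1}^j\Delta_{ir}^2\le2rQ^2\Delta_0 .$$
Since $\Delta_0$ stays bounded, $\|x_\nu\|\to0$.

Pass to a subsequence along which $(w_{\nu-m})_{m=0}^{r-1}$ converges to a vector $W$. Then $\langle G_0W,W\rangle=\lim\|x_\nu\|^2=0$. Hence $W_m=\eta\omega^{lm}+\bar\eta\omega^{-lm}$ for some $\eta\in\mathbb C$. Since $k_\nu=0$, we have $|W_0|\ge1/2$, so $\eta\ne0$. But then $z_\nu\to\eta\,q_0(\omega^l)\ne0$, a contradiction. ■

*Proof of Theorem 5.1.* Let $\bar f=\sum f_j$. Then $\|\bar f\|=rb_0$ and $\langle\bar f,f_j\rangle=rb_0^2$. The ball of radius $b_0$ about $-\bar f/\|\bar f\|$ therefore lies in $N^\circ$, so $b\ge b_0$. The representation of $\bar f$ by the $f_j$ is unique, so $\kappa\ge1/b_0$. By Lemma 2.2(1), $b=1/\kappa=b_0$.

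The distance from $x$ to $\operatorname{span}\{f_i\mid i\ne j\}$ is $\lambda_j^*h$, where
$$h^{-2}=(G_\epsilon^{-1})_{jj}=\frac1r\sum_k\frac1{\alpha_k}=\frac{2+o(1)}{r\epsilon}.$$
Thus $aD=h\min_j\lambda_j^*$ lies between $h/2$ and $h$, while $D\to rb_0$. It follows that $0<a\to0$ and
$$\epsilon\le(8+o(1))\,r\,a^2b^2 .$$
By Lemmas 5.3 and 5.2, any admissible $c$ satisfies
$$c^{-2r}\le|\zeta_\epsilon|^{2r}\le1+(128\pi^2+o(1))\frac{a^2b^2}r .$$
Since $128\pi^2<1300$, a small enough $\epsilon$ completes the proof. ■

## 6 Applications

**Degenerate Vertices.**

Let $u_0,\dots,u_3$ be an orthonormal basis of $\mathbb R^4$. Take the six half-spaces with $c_i=0$ and normals proportional to
$$u_0+u_1+\epsilon u_3,\qquad u_0-u_1,\qquad u_0\pm u_2,\qquad u_0\pm u_3 .$$
For small $\epsilon>0$, $K$ is a cone over a slightly distorted cube, and no constraint is redundant. Let $x\ne0$ be any point with $P_K(x)=0$.

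The first four hyperplanes meet only in $0$. The product of the projections onto them, in any order, moves $u_3$ by at most $\epsilon$. So the constant given by [5; Lemma 3.7 and Theorem 3.8] satisfies $c^r\ge1-\epsilon$.

On the other hand, $N$ is a cone over an octahedron. Its proper faces are simplicial and persist under small perturbations. Hence $\psi$ and $b$ have positive limits as $\epsilon\to0$. Since $\psi/\kappa\ge\psi b$, Theorem 4.3(2) gives a single $c<1$ for all these $x$ and all small $\epsilon$.

**Implicit Equality Constraints.**

In $\mathbb R^2$, take $c_i=0$ and the normals
$$(1,0),\qquad(-1,0),\qquad(0,1),\qquad(-\cos\epsilon,\sin\epsilon),$$
with $\epsilon>0$ small. Then $K$ is a ray. Let $x=(\xi,1)$ with $|\xi|\le1$.

Every multiplier has $\lambda^*_4\le1/\sin\epsilon$. The vector $\lambda\ge0$ supported in $\{1,4\}$ with $F\lambda=\frac32x$ satisfies $\Delta(\lambda)=\Delta_0/4$. Yet its distance from every multiplier is at least $1/(2\sin\epsilon)$. So no error bound for $\Delta$ on its initial level set is uniform in $\epsilon$.

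Nevertheless $a\ge1/\sqrt2$ and $\kappa\le\sqrt2$, and Theorem 4.3(2) gives a rate independent of $\epsilon$.

**Linear Programming.**

Let $\|g\|=1$, and suppose that $\langle g,\cdot\rangle$ has a unique minimizer $y^*$ on $K$. Since $K$ is a polyhedron, in finite dimensions there is then a $\sigma\in(0,1]$ such that
$$\langle g,y-y^*\rangle\ge\sigma\|y-y^*\|\qquad(y\in K).$$
Assume this inequality, and assume that $K$ contains the ball of radius $\delta>0$ about $z$.

The normal cone at $y^*$ contains the ball of radius $\sigma$ about $-g$. Start the algorithm at $x=-tg$, where $t>2\|y^*\|/\sigma$. The same cone then contains the ball of radius $t\sigma/2$ about $x-y^*$, and $0<\|x-y^*\|\le3t/2$. Hence $x_\infty=y^*$ and $a\ge\sigma/3$. By Lemma 2.2(1) and Theorem 4.3(1),
$$\|x_n-y^*\|\le\rho c^n,\qquad c^{-2r}=1+\frac{\sigma^2\delta^2}{81\,r\,\|z-y^*\|^2}.$$
This value of $c$ serves however degenerate the vertex $y^*$ is, and however the constraints are grouped into $r$ polyhedra.
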